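# Neural Collapse under Linear Loss: A Short Proof Through Monotone Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer ReLU networks trained on orthogonally separable data exhibit a directional form of neural collapse (NC). For the linear loss $\ell(u)=-u$, this is the main theorem of Song and Kim. Their proof follows each neuron through its changes of activation pattern and then applies LaSalle's principle to a matrix flow. In this work, we give a short, self-contained proof that needs neither step. Each input weight is its initial value plus a combination of the signed data with nondecreasing coefficients. If the coefficients are bounded, the neuron converges. Otherwise, it eventually activates exactly one class and obeys a scalar linear ODE. We also show that the printed form of the theorem is false in general, because its feature limit lacks a normalization. Under the original assumptions, we prove the normalized form with an exponential rate, and we prove the printed form on every trajectory for which it is true.

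## 1. Introduction

Neural collapse, observed by Papyan et al. [8], is the emergence of a simple geometry in the last layer of a trained classifier. For two-layer ReLU networks on orthogonally separable data, it can be derived from the training dynamics. Phuong and Lampert [9] showed that the activation patterns of such networks become stationary, which reduces them to linear subnetworks. Wang and Pilanci [12] and Min et al. [5] analyzed the preceding alignment phase, and Min et al. [6] deduced directional collapse under the logistic and exponential losses.

Song and Kim [10] carried this approach over to the linear loss. They first bound the number of activation changes of a neuron. They then bound the time between changes, using the flow on the sphere, a lower bound on the driving vector and two angular gap estimates. Finally, they obtain rank-one collapse from a Lyapunov function and LaSalle's principle, and solve a linear ODE to identify the limit. We know of no other proof of their theorem. Kumar and Haupt [4] proved a general directional convergence result for the same objective, but it relies on o-minimal geometry.

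In this paper, we observe that the order and timing of the activation changes can be ignored. It suffices to ask whether the total contribution of some data point to the neuron is infinite. The representation behind this question is familiar from the perceptron [7], and Kou et al. [3] use it for nearly orthogonal data under the name *data-correlated decomposition*. That orthogonal separability lets activations change in only one direction is also known [5, 9, 10]. What we add is the case distinction on the coefficients, which replaces the whole alignment analysis.

### 1.1. Our Contribution

- In Section 4, we state the collapse theorem with an explicit normalization and rate. Its proof (Appendix A) rests on one lemma about a single neuron and uses no result beyond Grönwall's inequality. It covers every choice of ReLU subgradient.
- In Section 5, we show that the normalization is necessary. We determine exactly when the form printed in [10] holds, and show that our construction then satisfies it.

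## 2. Background of Neural Collapse

We consider nonzero inputs $x_1,\dots,x_n\in\mathbb R^D$ with labels $y_i\in\{+1,-1\}$, where both labels occur. A network of width $m\ge2$ with parameters $\theta=(W,v)$, $W=[w_1,\dots,w_m]$, has features and output

$$h_\theta(x)=\sigma(W^\top x),\qquad f(x;\theta)=v^\top h_\theta(x),$$

where $\sigma(z)=\max\{z,0\}$ acts entrywise. We write

$$x_\pm=\sum_{y_i=\pm1}x_i,\qquad \bar x_\pm=\frac{x_\pm}{\|x_\pm\|}.$$

Theorem 4 of [10] asserts that $v(t)$ and $W(t)$ converge in direction during training, and that some scalars $s_\pm(t)\ge0$ and unit vectors $u_\pm(t)$ have the following properties:

- **(P1)** $h_{\theta(t)}(x_i)-\langle s_\pm(t)x_\pm,x_i\rangle u_\pm(t)\to0$ whenever $y_i=\pm1$.
- **(P2)** The vectors $u_+(t)$ and $u_-(t)$ have orthogonal limits.
- **(P3)** $v(t)=s_+(t)u_+(t)-s_-(t)u_-(t)$.

Property (P1) is meant to say that the features of a class collapse in direction. Since the features typically diverge, their error has to be measured relative to their scale. This is how the result of [6] is stated, and the rank-one limit derived in [10, Equation (36)] is likewise normalized.

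## 3. The Linear Loss

The linear loss differs by a constant from the unhinged loss of van Rooyen et al. [11], whose dynamics with unconstrained features were solved by Zhou et al. [13]. Its empirical risk is $\mathcal L(\theta)=-\sum_i y_if(x_i;\theta)$. By *gradient flow* (GF) we mean any locally absolutely continuous path with $\theta(0)\ne0$ that satisfies, for almost every $t\ge0$,

$$\dot w_j=v_j\sum_{i=1}^n\xi_{ij}\,y_ix_i,\qquad \dot v_j=\sum_{i=1}^n y_i\,\sigma(\langle w_j,x_i\rangle). \tag{1}$$

Here $\xi_{ij}(t)\in[0,1]$ is measurable, equals $1$ when $\langle w_j,x_i\rangle>0$, and equals $0$ when $\langle w_j,x_i\rangle<0$. The convention $\sigma'(0)=0$ of [10] is a special case, and solutions need not be unique. The neurons do not interact in (1), so we can study them one at a time.

## 4. Theoretical Analysis of NC under Linear Loss

We use the three assumptions of [10].

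**Assumption 1 (Orthogonal Separability)** *For some $\mu>0$, all pairs $i,k$ satisfy $\cos(y_ix_i,y_kx_k)\ge\mu$.*

**Assumption 2 (Balanced Initialization)** *Every neuron satisfies $\|w_j(0)\|=|v_j(0)|$.*

**Assumption 3 (Non-Extreme Initialization)** *Let $\mathcal N_\pm=\{j:\pm v_j(0)>0\}$. For $j\in\mathcal N_\pm$, the vector $w_j(0)$ is not a positive multiple of $x_\mp$.*

A neuron outside $\mathcal N_+\cup\mathcal N_-$ stays at the origin (Appendix A.1) and contributes only zero coordinates, so we disregard it. We call each remaining neuron *growing* if $w_j(t)$ is unbounded, and *bounded* otherwise.

**Theorem 4 (Neural Collapse of GF under Linear Loss)** *Under Assumptions 1, 2 and 3, both $v(t)/\|v(t)\|$ and $W(t)/\|W(t)\|$ converge. Moreover, one can write $\sigma(\pm v(t))=s_\pm(t)u_\pm(t)$, with $s_\pm(t)\ge0$ and unit vectors $u_\pm(t)$, so that the following hold.*

- *(Directional collapse of features) For $y_i=\pm1$, the remainder*
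$$r_i(t):=h_{\theta(t)}(x_i)-\langle s_\pm(t)\bar x_\pm,x_i\rangle u_\pm(t)$$
*has a finite limit. If $\mathcal N_\pm$ contains a growing neuron, then $s_\pm(t)=\Theta(e^{\|x_\pm\|t})$, and hence*
$$\frac{h_{\theta(t)}(x_i)}{s_\pm(t)}-\langle\bar x_\pm,x_i\rangle u_\pm(t)=O(e^{-\|x_\pm\|t}). \tag{2}$$
*Otherwise, the features of that class collapse to the origin: $h_{\theta(t)}(x_i)\to0$.*

- *(Orthogonal class means) The limits $\bar u_\pm=\lim_{t\to\infty}u_\pm(t)$ exist, and $\langle\bar u_+,\bar u_-\rangle=0$.*

- *(Alignment of classifier and features) $v(t)=s_+(t)u_+(t)-s_-(t)u_-(t)$ for all $t\ge0$.*

We add three comments. First, (2) measures each class on its own scale, so it also describes the slower class when $\|x_+\|\ne\|x_-\|$. On the common scale, $r_i(t)/\|v(t)\|\to0$ for every $i$ as soon as a single neuron grows. Second, the proof shows that a neuron in $\mathcal N_\pm$ grows whenever it initially activates a point of label $\pm1$. Third, the proof is asymptotic. It does not give an explicit alignment time as in the auxiliary Theorem 9 of [10], and the collapse theorem does not need one.

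## 5. Discussion: Why the Normalization Is Necessary

Theorem 4 contains the directional limits, (P2) and (P3) exactly as printed in [10]. It departs from (P1) by using the unit vector $\bar x_\pm$ and by allowing a bounded remainder. Two examples show that (P1)–(P3) cannot hold in general.

**The remainder need not vanish** Take $x_1=(\frac12,\frac14)$ and $x_2=(\frac12,-\frac14)$ with label $+1$, and $x_3=(-1,0)$ with label $-1$. Then $x_\pm=(\pm1,0)$, and

$$w_1=(4e^t-e^{-t},\,4),\quad v_1=4e^t+e^{-t},\qquad w_2=(-e^t,0),\quad v_2=-e^t$$

solves (1). The three assumptions hold, with $\mu=3/5$. Since $\langle x_+,x_1\rangle=\langle x_+,x_2\rangle$, (P1) would force $h_{\theta(t)}(x_1)-h_{\theta(t)}(x_2)\to0$ for any choice of $s_+$ and $u_+$. However, this difference equals $(2,0)$ at all times.

**All neurons may be inactive** Take $x_1=(2,1)$ with label $+1$ and $x_2=(-2,1)$ with label $-1$. The point $w_1=w_2=(0,-1)$, $v=(1,-1)$ satisfies the assumptions and is stationary, with all features zero. Here (P1) would force $s_\pm\to0$, contradicting (P3). This is why Theorem 4 treats a class without growing neurons separately.

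The next result shows that our formulation loses nothing. For a growing neuron $j\in\mathcal N_\pm$, the component of $w_j(t)$ orthogonal to $x_\pm$ has a limit (Lemma 6), which we denote by $b_j$.

**Proposition 5 (Exact Range of the Printed Statement)** *Under Assumptions 1, 2 and 3, the following are equivalent for a GF trajectory.*

- *(a) Some choice of $s_\pm,u_\pm$ satisfies (P1)–(P3).*
- *(b) The choice in Theorem 4 satisfies (P1)–(P3).*
- *(c) For both signs and every $j\in\mathcal N_\pm$, the neuron $j$ grows, $\|x_\pm\|=1$, and $\langle b_j,x_i\rangle=0$ whenever $y_i=\pm1$.*

## 6. Conclusion

We gave an elementary proof of directional neural collapse for two-layer ReLU networks under linear loss. Every neuron either converges to an inactive point or grows exponentially along a class mean, and the theorem follows coordinate by coordinate. The same description identifies the limiting remainder, and with it the precise sense in which the features collapse.

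## Appendix A. Proof of Results in Section 4

The proof of Theorem 4 has three steps.

- **(Gradient flow analysis)** An output weight keeps its sign, so the input weight has monotone coefficients.
- **(Neuron dichotomy)** Bounded coefficients give an inactive limit, and unbounded coefficients give a linear ODE.
- **(Asymptotic behavior)** The theorem is read off one coordinate at a time.

### A.1. Gradient Flow Analysis

Fix a neuron and drop the index $j$, so that $v$ is a scalar in Appendices A.1 and A.2. With $g=\sum_i\xi_iy_ix_i$, Equation (1) reads

$$\dot w=vg,\qquad \dot v=\langle w,g\rangle. \tag{3}$$

We first recall why balance [2] and sign [1] are preserved. By (3), $v^2-\|w\|^2$ has derivative zero, so $|v|=\|w\|$ at all times. Thus $|\dot v|\le K|v|$ with $K=\sum_i\|x_i\|$, and Grönwall's inequality gives $e^{-Kt}|v(0)|\le|v(t)|\le e^{Kt}|v(0)|$. Hence $v$ is either always zero or never zero.

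Negating $v$ and all the labels preserves (1) and the assumptions. We may therefore suppose that $v=\|w\|>0$. Integrating (3) yields

$$w(t)=w(0)+\sum_{i=1}^n c_i(t)\,y_ix_i,\qquad c_i(t)=\int_0^t v(\tau)\xi_i(\tau)\,d\tau. \tag{4}$$

Each $c_i$ is nondecreasing. The margins $M_k(t)=y_k\langle w(t),x_k\rangle$ satisfy

$$M_k(t)=M_k(0)+\sum_{i=1}^n c_i(t)\,\langle y_ix_i,y_kx_k\rangle, \tag{5}$$

and every inner product in this sum is positive by Assumption 1.

### A.2. Neuron Dichotomy

**Lemma 6** *Every neuron in $\mathcal N_\pm$ satisfies one of the following.*

- *(Bounded) $w(t)\to w^\infty\ne0$, and $\langle w^\infty,x_i\rangle\le0$ for all $i$.*
- *(Growing) For all large $t$, the neuron activates exactly the data of label $\pm1$. Moreover, for some $\alpha>0$ and $b\perp x_\pm$,*
$$|v(t)|=\alpha e^{\|x_\pm\|t}+o(1),\qquad w(t)=|v(t)|\,\bar x_\pm+b+o(1). \tag{6}$$

**Proof** As above, let $v>0$.

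*Case 1: some $c_i$ is unbounded.* By (5), every margin tends to $+\infty$. So $v=\|w\|\to\infty$, and from some time on the neuron activates exactly the positive data and $g=x_+$. Put $\lambda=\|x_+\|$. From that time on, (3) gives $\ddot v=\lambda^2v$ and $\dot w=(\ddot v/\lambda)\bar x_+$. Therefore

$$v=\alpha e^{\lambda t}+\beta e^{-\lambda t},\qquad w=(\dot v/\lambda)\,\bar x_++b$$

for constants $\alpha,\beta,b$. Here $\alpha>0$ because $v\to\infty$, and $b\perp x_+$ because $\dot v=\langle w,x_+\rangle$. Since $\dot v/\lambda=v-2\beta e^{-\lambda t}$, this proves (6).

*Case 2: every $c_i$ is bounded.* Then each $c_i$ converges, so $w\to w^\infty$ by (4), and $v\to\|w^\infty\|$. If $\langle w^\infty,x_i\rangle>0$, then eventually $\dot c_i=v\to\|w^\infty\|>0$, which contradicts the boundedness of $c_i$.

It remains to exclude $w^\infty=0$. In that case, since $w(t)\ne0$, some $c_i$ still increases after any given time $t$. Then (5) gives $M_k(t)<M_k(\infty)=0$ for all $k$ and $t$. Thus $g=-x_-$ throughout, and integrating (3) gives $w(0)=\big(\int_0^\infty v\,dt\big)x_-$. This contradicts Assumption 3. ∎

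The margins are nondecreasing, so a neuron that initially activates a point of its own class cannot be bounded. This justifies the second comment after Theorem 4.

### A.3. Asymptotic Behavior

**Proof of Theorem 4.** Assign the rate $0$ to a bounded neuron and the rate $\|x_\pm\|$ to a growing neuron in $\mathcal N_\pm$. Let $J$ be a nonempty set of neurons and $\lambda$ its largest rate. By Lemma 6,

$$e^{-\lambda t}(v_j)_{j\in J}\quad\text{and}\quad e^{-\lambda t}(w_j)_{j\in J}\quad\text{have finite nonzero limits.} \tag{7}$$

Taking $J=\mathcal N_+\cup\mathcal N_-$ shows that $v$ and $W$ converge in direction.

Set $s_\pm=\|\sigma(\pm v)\|$, and set $u_\pm=\sigma(\pm v)/s_\pm$ when $\mathcal N_\pm\neq\emptyset$. Taking $J=\mathcal N_\pm$ in (7) shows that $u_\pm$ converges, and that $s_\pm=\Theta(e^{\|x_\pm\|t})$ if $\mathcal N_\pm$ contains a growing neuron. The limits $\bar u_\pm$ have disjoint supports, so they are orthogonal. If one of the sets $\mathcal N_\pm$ is empty, then $s_\pm=0$, and we let $u_\pm$ be any fixed unit vector orthogonal to $\bar u_\mp$. The alignment identity is simply $v=\sigma(v)-\sigma(-v)$.

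Finally, let $y_i=\pm1$. The $j$th coordinate of $r_i$ is

$$\sigma(\langle w_j,x_i\rangle)-\langle\bar x_\pm,x_i\rangle\,\sigma(\pm v_j).$$

Lemma 6 leaves three possibilities.

- If $j$ is bounded, the first term tends to zero and the second converges.
- If $j\in\mathcal N_\mp$ is growing, both terms are eventually zero.
- If $j\in\mathcal N_\pm$ is growing, the difference tends to $\langle b_j,x_i\rangle$ by (6).

Hence $r_i$ has a finite limit. If the third possibility occurs, dividing by $s_\pm$ gives (2). If it does not, the first two give $h_{\theta(t)}(x_i)\to0$. ∎

## Appendix B. Proof of Results in Section 5

**Proof of Proposition 5.** We use two facts about a point with $y_i=\pm1$. By Assumption 1, $\langle x_\pm,x_i\rangle>0$. By Lemma 6, $\sigma(\langle w_j,x_i\rangle)\to0$ for every $j\notin\mathcal N_\pm$.

Clearly (b) implies (a). Conversely, suppose that $\tilde s_\pm,\tilde u_\pm$ satisfy (P1)–(P3), and put $p_\pm=\tilde s_\pm\tilde u_\pm$. The two facts and (P1) give $(p_\pm)_j\to0$ for $j\notin\mathcal N_\pm$. Since $v=p_+-p_-$, it follows that $p_\pm-\sigma(\pm v)\to0$. Thus (P1) also holds for the choice in Theorem 4, which always satisfies (P2) and (P3).

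To compare (b) with (c), consider the $j$th coordinate of the expression in (P1) for this choice, with $y_i=\pm1$. It tends to zero if $j\notin\mathcal N_\pm$. For $j\in\mathcal N_\pm$, Lemma 6 shows that it equals

$$\begin{cases}-\langle x_\pm,x_i\rangle\,\|w_j^\infty\|+o(1), & j\text{ bounded},\\[2pt] (1-\|x_\pm\|)\,\langle\bar x_\pm,x_i\rangle\,|v_j(t)|+\langle b_j,x_i\rangle+o(1), & j\text{ growing}.\end{cases}$$

The first expression has a nonzero limit. In the second, $|v_j(t)|\to\infty$, so it tends to zero exactly when $\|x_\pm\|=1$ and $\langle b_j,x_i\rangle=0$. This is condition (c). ∎
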